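\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\renewcommand{\theenumi}{\alph{enumi}}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arsinh}{arsinh}

\title{On Polygonal Descent Paths in the Set of Stabilizing Feedback Gains:\\ a Hirsch-Type Bound for LQR}
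\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how many line segments are needed to move a stabilizing state-feedback gain to the optimal linear-quadratic-regulator (LQR) gain without losing performance. For a controllable system with $n$ states, in continuous or discrete time, we prove that $n$ segments always suffice. On each of them, the cost from every initial state stays at or below its value at the beginning of the segment. The bound does not depend on the conditioning of the problem or on the initial gain, and $\lfloor n/2\rfloor$ segments can be necessary for every number of inputs $m\le n$. If the initial gain is within a factor $1+\eps$ of optimal from every initial state, the worst-case number of segments is $\Theta(1+n\min\{1,\sqrt\eps\})$. For $\eps\le1$, policy iteration followed by one final segment attains this order.
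\end{abstract}

\section{Introduction}
\label{sec:intro}
Policy optimization methods for control move a feedback gain through the set of stabilizing gains, so the shape of this set limits what they can achieve. With this motivation, Bu, Mesbahi and Mesbahi~\cite{BMM} studied its topological and metrical properties for multiple-input-multiple-output (MIMO) systems. They showed that for state feedback the set is open and contractible, in continuous and in discrete time. For fully actuated systems, their connectedness proofs give more: any two stabilizing gains are joined by three line segments in continuous time (an argument related to~\cite{FL}), and by two in discrete time.

This last kind of statement is the one that matches an iterative method. Such a method moves along straight segments, and it should not degrade the controller while doing so. Contractibility does not rule out narrow curved valleys that take arbitrarily many segments to traverse. One is thus led to ask how many straight, cost-respecting steps separate a stabilizing gain from the optimum, and whether this number is bounded by the dimension alone. For linear programming, the corresponding questions are the Hirsch problem~\cite{Santos} and the straight-line complexity of the central path~\cite{ADLNV}.

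The existing theory of the LQR landscape does not answer these questions. The cost is gradient dominated, its sublevel sets are compact and connected, and it becomes convex after a nonlinear change of variables~\cite{FGKM,BMFM,FP,MZSJ}; see~\cite{Lee} for a recent account of such convexifications. But the paths supplied by a convex parametrization are curved in the space of gains. The global convergence rates in~\cite{FGKM,BMFM,FP,MZSJ,KTR}, including those for the policy iteration of Kleinman and Hewer~\cite{Kleinman,Hewer}, involve condition numbers that are unbounded already for $n=2$. To our knowledge, no bound depending only on $n$ has appeared for polygonal paths in LQR sublevel sets.

This paper proves such a bound and shows that it has the right order. Call a segment a \emph{descent step} if each gain on it is stabilizing and is at least as good as the first gain of the segment, from every initial state. Our main result, Theorem~\ref{thm:main}, is that at most $n$ descent steps lead from any stabilizing gain to the optimal one. Consequently, any two points of an LQR sublevel set are joined by $2n$ segments inside that set. The path can also be traversed on the running plant, at any speed and with any pauses, without exceeding the cost of the initial controller. These facts do not follow from a benign landscape or from convexifiability. We give examples of fixed dimension, one with structured gains and one with an $H_\infty$ cost, whose sublevel sets admit no such bound.

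We then determine the effect of a good initial gain. If it is within a factor $1+\eps$ of optimal from every initial state, the worst-case number of descent steps is $\Theta(1+n\min\{1,\sqrt\eps\})$, for every number of inputs $m\le n$ (Corollary~\ref{cor:theta}). The upper bound for small $\eps$ comes from a potential function for policy iteration. The lower bound applies to every method that moves along segments, even if the cost may overshoot by a fixed factor. Without a restriction on $\eps$, it equals $\lfloor n/2\rfloor$.

We point out two limitations. The path in Theorem~\ref{thm:main} is built from invariant subspaces of the optimal closed loop, so it describes the landscape and is not a model-free algorithm. Also, the cost is nonincreasing from vertex to vertex, but it need not be monotone within a segment.

The rest of the paper is arranged as follows: \S\ref{sec:prelim} fixes notation and a normal form; \S\ref{sec:global} proves the bound $n$ and gives the two examples; \S\ref{sec:warm} treats near-optimal initial gains and lower bounds; \S\ref{sec:conclusion} concludes.

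\section{Notation and Preliminaries}
\label{sec:prelim}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $e_1,\dots,e_n$ for the standard basis. For a symmetric matrix $E$, we put $|x|_E^2=x^\top Ex$. We consider the systems
\[
\dot x=Ax+Bu\qquad\text{and}\qquad x(k+1)=Ax(k)+Bu(k),
\]
where $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, and $(A,B)$ is controllable. The word \emph{stable} means Hurwitz in the first case and Schur in the second. All results hold in both cases. To treat them together, define
\[
\cD_E(x,\xi)=\begin{cases}2x^\top E\xi&\text{in continuous time},\\ \xi^\top E\xi-x^\top Ex&\text{in discrete time}.\end{cases}
\]
Quadratic forms are extended to complex vectors as Hermitian forms. In discrete time, integrals over time are to be read as sums.

Let $\cK=\{K\in\R^{m\times n}:A-BK\text{ is stable}\}$; this is the set $\mathcal H_s$ or $\mathcal S_s$ of~\cite{BMM}. Fix weights $Q\succeq0$ and $R\succ0$. For $K\in\cK$, the cost of the feedback $u=-Kx$ from the initial state $x_0$ is
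\[
x_0^\top P_Kx_0=\int_0^\infty\big(|x|_Q^2+|u|_R^2\big).
\]
Throughout, we assume that the algebraic Riccati equation has a stabilizing solution $P_*$, as it does when $Q\succ0$. The optimal gain $K_*\in\cK$ then satisfies $P_{K_*}=P_*$ and
\begin{equation}\label{eq:square}
|x|_Q^2+|u|_R^2+\cD_{P_*}(x,Ax+Bu)=|H^{1/2}(u+K_*x)|^2
\end{equation}
for all $(x,u)$, where $H=R$ in continuous time and $H=R+B^\top P_*B$ in discrete time.

\subsection{On descent steps and certificates}
The segment from $K\in\cK$ to $K'$ is a \emph{descent step} if every $K''$ on it satisfies
\[
K''\in\cK\qquad\text{and}\qquad P_{K''}\preceq P_K.
\]
We denote by $d(K)$ the least number of consecutive descent steps that lead from $K$ to $K_*$.

It is convenient to move the optimum to the origin. Put
\[
F=A-BK_*,\qquad G=BH^{-1/2},\qquad L=H^{1/2}(K-K_*),\qquad E_L=P_K-P_*.
\]
The map $K\mapsto L$ is an affine bijection, $F$ is stable, and $A-BK=F-GL$. The input of the system $(F,G)$ is $H^{1/2}(u+K_*x)$; from now on we call this input $u$. Define
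\[
q_E(x,u)=|u|^2+\cD_E(x,Fx+Gu).
\]
By~\eqref{eq:square}, $x_0^\top E_Lx_0=\int_0^\infty|Lx|^2$ along the closed loop. Hence $E_L\succeq0$ and $q_{E_L}(x,-Lx)=0$ for all $x$. We call $E_L$ the \emph{excess cost} of $L$. We say that a matrix $E\succeq0$ \emph{certifies} a gain $L$ if $q_E(x,-Lx)\le0$ for all $x$.

\begin{observation}\label{obs:cert}
If $E$ certifies $L$, then $F-GL$ is stable and $E_L\preceq E$. If moreover $q_E(x,-Lx)=0$ for all $x$, then $E_L=E$.
\end{observation}
\begin{proof}
Suppose that $(F-GL)v=\lambda v$ with $v\ne0$ and $\lambda$ outside the open stability region. Then $\cD_E(v,\lambda v)\ge0$, which forces $Lv=0$. Thus $Fv=\lambda v$, contradicting the stability of $F$. The other assertions follow by integrating $q_E(x,-Lx)$ along a closed-loop trajectory.
\end{proof}

A \emph{certified step} from a stabilizing gain $L$ to $L'$ consists of a continuous monotone parametrization $L_t$, $t\in[0,1]$, of the segment from $L$ to $L'$, and a matrix $E'$ with $0\preceq E'\preceq E_L$, such that
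\[
E_t=(1-t)E_L+tE'\quad\text{certifies}\quad L_t\qquad\text{for all }t\in[0,1].
\]
By Observation~\ref{obs:cert}, a certified step is a descent step, and $E_{L'}\preceq E'$.

\section{Properties of Descent Paths from Arbitrary Stabilizing Gains}
\label{sec:global}
In this section we establish the following properties:
\begin{enumerate}
\item One certified step removes the excess cost on a real eigenvector of $F$.
\item For a pair of nonreal eigenvalues of $F$, one preparatory step makes the same move available.
\item As a result, $d(K)\le\rank(P_K-P_*)\le n$ for every $K\in\cK$.
\end{enumerate}
The three lemmas below use only that $F$ is stable; the matrix $G$ is arbitrary.

Let $V$ be an $F$-invariant subspace. We say that $E$ is \emph{dissipative on $V$} if $\cD_E(v,Fv)\le0$ for all $v\in V$. This depends only on the restriction of the quadratic form $E$ to $V$.

\begin{lemma}\label{lem:deflate}
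Suppose that $E=E_L\succ0$ is dissipative on the $F$-invariant subspace $V$. Then one certified step leads from $L$ to a gain $L'$ with $V\subseteq\ker E_{L'}$.
\end{lemma}
\begin{proof}
Let $\Pi$ be the $E$-orthogonal projection onto $V$, and put
\[
L_t=L(I-t\Pi),\qquad E_t=E(I-t\Pi).
\]
The matrices $E_t$ are symmetric, $0\preceq E_1\preceq E$, and $\ker E_1=V$. It remains to check that $E_t$ certifies $L_t$.

Given $x$, let $v=\Pi x$, $x'=x-tv$ and $\xi'=(F-GL)x'$. Then $L_tx=Lx'$, and $\xi:=(F-GL_t)x=\xi'+tFv$. We claim that
\begin{equation}\label{eq:defl}
\cD_{E_t}(x,\xi)\le\cD_E(x',\xi')+t(1-t)\,\cD_E(v,Fv).
\end{equation}
In continuous time this is an equality, because $E_tx=Ex'$, $Fv\in V$ and $\Pi x'=(1-t)v$. In discrete time, we use the identity
\[
|z|_{E_t}^2+t\,|w-\Pi z|_E^2=|z-tw|_E^2+t(1-t)|w|_E^2\qquad(z\in\R^n,\ w\in V).
\]
Applying it to $(z,w)=(\xi,Fv)$ and to $(z,w)=(x,v)$, and subtracting, gives~\eqref{eq:defl}. Therefore
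\[
q_{E_t}(x,-L_tx)\le q_E(x',-Lx')+t(1-t)\,\cD_E(v,Fv)\le0.\qedhere
\]
\end{proof}

Every $E\succeq0$ is dissipative on an invariant line. On an invariant plane this can fail, and this is the main difficulty. To overcome it we construct a family of steps, depending on a real shift $\nu\in(0,\infty)$, whose effect on the excess cost is known exactly.

Write $\xi=Fx+Gu$. Let $(a,b)=(2x,\xi)$ in continuous time and $(a,b)=(\xi+x,\xi-x)$ in discrete time, so that $\cD_E(x,\xi)=a^\top Eb$. In both cases $(a,u)$ are linear coordinates on the space of pairs $(x,u)$, and $b=\hat Fa+\hat Gu$ with $\hat F$ Hurwitz. Indeed, $\hat F=F/2$ and $\hat G=G$ in continuous time, while $\hat F=(F-I)(F+I)^{-1}$ and $\hat G=(I-\hat F)G$ in discrete time. Now put
\[
x_\pm=\frac{\nu a\pm b}{2\sqrt\nu}.
\]
Then $(x_-,u)$ are again linear coordinates, and for every symmetric $E$,
\begin{equation}\label{eq:shift}
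q_E=|u|^2+|x_+|_E^2-|x_-|_E^2,\qquad x_+=F_\nu x_-+G_\nu u,
\end{equation}
where
\[
F_\nu=(\nu I+\hat F)(\nu I-\hat F)^{-1},\qquad G_\nu=\sqrt\nu\,(\nu I-\hat F)^{-1}\hat G.
\]
These matrices extend continuously to $\nu\in[0,\infty]$, with $F_0=-I$, $F_\infty=I$ and $G_0=G_\infty=0$. For $E=E_L$, define the symmetric matrix $T_\nu$ by
\[
z^\top T_\nu z=\min_u\big(|u|^2+|F_\nu z+G_\nu u|_E^2\big).
\]
Then $T_\nu$ is continuous on $[0,\infty]$, and
\begin{equation}\label{eq:T}
T_0=T_\infty=E,\qquad 0\preceq T_\nu\preceq F_\nu^\top EF_\nu .
\end{equation}

\begin{lemma}\label{lem:rankone}
Let $E=E_L$ and $0<\nu<\infty$. There is $C_\nu\in\R^{m\times n}$ with $E-T_\nu=C_\nu^\top C_\nu$ and the following property. For each unit vector $w\in\R^m$, one certified step leads from $L$ to a gain $L'$ with
\[
E_{L'}=E-yy^\top,\qquad y=C_\nu^\top w.
\]
\end{lemma}
\begin{proof}
Completing the square in~\eqref{eq:shift} gives
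\[
q_E=|\alpha|^2-x_-^\top(E-T_\nu)x_-,
\]
where $\alpha\in\R^m$ depends linearly on $(x,u)$ and $(x_-,\alpha)$ are linear coordinates. The form $q_E$ vanishes on the $n$-dimensional subspace $\cG_0=\{u=-Lx\}$. On $\cG_0$, therefore, $x_-=0$ implies $\alpha=0$. It follows that $\cG_0=\{\alpha=C_\nu x_-\}$ for some matrix $C_\nu$, and that $C_\nu^\top C_\nu=E-T_\nu$.

For $t\in[0,1]$, let $E_t=E-tyy^\top$; note that $E_t\succeq T_\nu\succeq0$. Consider the linear form $\ell=y^\top(x_+-x_-)$ and the subspace
\[
\cG_t=\{(x,u):\ \alpha=C_\nu x_-+t\ell\,w\}.
\]
On $\cG_t$ we have $q_E=2t\ell\,y^\top x_-+t^2\ell^2$. Hence
\begin{equation}\label{eq:defect}
q_{E_t}=q_E-t\big((y^\top x_+)^2-(y^\top x_-)^2\big)=-t(1-t)\,\ell^2\qquad\text{on }\cG_t.
\end{equation}
Since $q_{E_t}(0,u)\ge|u|^2$, the subspace $\cG_t$ contains no nonzero vector of the form $(0,u)$. Its dimension is at least $n$, so $\cG_t=\{u=-L_tx\}$ for a gain $L_t$. By~\eqref{eq:defect} and Observation~\ref{obs:cert}, $E_t$ certifies $L_t$, and $E_{L_1}=E_1$.

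Finally, we check that $L_t$ moves monotonically along a line. We can write
\[
\alpha-C_\nu x_-=M(u+Lx),\qquad \ell=r_1^\top x+r_2^\top(u+Lx),
\]
with $M$ invertible. Put $w'=M^{-1}w$ and $\kappa=r_2^\top w'$. On $\cG_t$ we have $u+Lx=t\ell\,w'$, and so $(1-t\kappa)\ell=r_1^\top x$. If $t\kappa=1$ for some $t\in[0,1]$, then $(0,w')\in\cG_t$, which is impossible. Thus $\kappa<1$ and
\[
L_t=L-\frac{t}{1-t\kappa}\,w'r_1^\top.\qedhere
\]
\end{proof}

As $\nu$ runs through $[0,\infty]$, the matrix $T_\nu$ traces a closed loop, whereas $F_\nu$ passes from $-I$ to $I$. This mismatch forces one of the steps just constructed to have the effect that we need.

\begin{lemma}\label{lem:plane}
Let $E=E_L\succ0$, and let $V$ be an $F$-invariant plane on which $F$ has nonreal eigenvalues. Then at most one certified step leads from $L$ to a gain $L'$ such that $E_{L'}$ is dissipative on $V$.
\end{lemma}
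\begin{proof}
Identify $V$ with the Euclidean plane $\C$ in such a way that $F$ acts as multiplication by a number $\lambda$. Then $F_\nu$ acts as multiplication by a number $f_\nu$, where $f_0=-1$, $f_\infty=1$, and $|f_\nu|<1$ for $0<\nu<\infty$.

Let $S$ and $S_\nu$ be the symmetric $2\times2$ matrices of the forms $E$ and $T_\nu$ restricted to $V$. By Lemma~\ref{lem:rankone}, $S_\nu\preceq S$. We may assume that $S$ is not dissipative. Nonnegative multiples of the identity are dissipative, so the eigenvalues of $S$ satisfy $s_1>s_2>0$. Let $v_1,v_2$ be corresponding unit eigenvectors.

\smallskip
\emph{Claim.} Suppose that for all $\nu\in[0,\infty]$, the matrix $S_\nu$ is not a multiple of the identity and $\lambda_{\max}(S_\nu)\ge s_2$. Let $z_\nu$ be the continuous unit eigenvector for $\lambda_{\max}(S_\nu)$ with $z_\infty=v_1$. Then $z_0=-v_1$.

\smallskip
To prove this, suppose that $f_\nu z_\nu$ is orthogonal to $v_1$ for some $0<\nu<\infty$. Then~\eqref{eq:T} gives $\lambda_{\max}(S_\nu)\le|f_\nu|^2s_2<s_2$, contrary to the hypothesis. At the two endpoints, $f_\nu z_\nu=\pm v_1$. So the inner product of $f_\nu z_\nu$ with $v_1$ never vanishes, and it is positive at $\nu=\infty$. At $\nu=0$ this yields $z_0=-v_1$.

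\smallskip
\emph{The case $m\ge2$.} We first show that $S_\nu\preceq s_2I$ for some $\nu$. Otherwise $\lambda_{\max}(S_\nu)>s_2\ge v_2^\top S_\nu v_2$ for all $\nu$. Then the Claim applies, and also $z_\nu\ne\pm v_2$ for all $\nu$. But a continuous unit vector cannot pass from $v_1$ to $-v_1$ while avoiding $\pm v_2$.

Let $\nu$ be the smallest value with $S_\nu\preceq s_2I$. Then $0<\nu<\infty$, and $s_2I-S_\nu$ is singular. Let $Y^\top\in\R^{m\times2}$ be the restriction of $C_\nu$ to $V$, and put $p=\sqrt{s_1-s_2}\,v_1$. We have
\[
S-pp^\top=s_2I,\qquad YY^\top-pp^\top=s_2I-S_\nu\succeq0 .
\]
The second relation implies that $p=Yw$ for some $w$ with $|w|\le1$. If $Y$ has a nonzero kernel, we add a kernel vector to $w$ so as to make $|w|=1$. Otherwise $m=2$ and $Y$ is invertible. In that case $Y(I-ww^\top)Y^\top$ is singular, so again $|w|=1$. Lemma~\ref{lem:rankone} now gives a step after which the excess cost restricts to $s_2I$ on $V$, as required.

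\smallskip
\emph{The case $m=1$.} By Lemma~\ref{lem:rankone} with $w=1$, each $T_\nu$ is the excess cost of a gain reached from $L$ in at most one certified step. It therefore suffices to find a dissipative $S_\nu$. Suppose that there is none. Then no $S_\nu$ is a multiple of the identity. Moreover $\lambda_{\max}(S_\nu)\ge s_2$, because $S-S_\nu$ has rank at most one. So the Claim applies.

In complex notation, the quadratic form $S_\nu$ is $v\mapsto c_\nu|v|^2+c_\nu'\re(\bar z_\nu^2v^2)$, with $c_\nu$ real and $c'_\nu>0$. Hence
\[
q_{T_\nu}(v,0)=\cD_{T_\nu}(v,Fv)=c_\nu''|v|^2+c_\nu'\re(\tau\bar z_\nu^2v^2),
\]
where $c_\nu''$ is real, $\tau=2\lambda$ in continuous time, and $\tau=\lambda^2-1$ in discrete time. Fix a unit complex number $\omega$ with $\tau\omega^2>0$. On the unit circle of $V$, this form is largest at $\omega z_\nu$. Since $S_\nu$ is not dissipative, $q_{T_\nu}(\omega z_\nu,0)>0$.

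The real quadratic polynomial $u\mapsto q_{T_\nu}(\omega z_\nu,u)$ thus has positive constant and leading coefficients. It has a real root, because $T_\nu$ is an excess cost. So its linear coefficient is nonzero for every $\nu\in[0,\infty]$. This coefficient is continuous in $\nu$. It takes opposite values at the two endpoints, since $T_0=T_\infty$ and $z_0=-z_\infty$. This is a contradiction.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
In continuous and in discrete time, every $K\in\cK$ is joined to $K_*$ by at most $\rank(P_K-P_*)$ certified steps. In particular, $d(K)\le n$.
\end{theorem}
\begin{proof}
We show by induction on $r$ that for every stable $F$, every $G$, and every stabilizing $L$ with $\rank E_L=r$, at most $r$ certified steps lead from $L$ to $0$. If $r=0$, then $L=0$.

Let $r\ge1$. The kernel $U$ of $E_L$ is the unobservable subspace of $(L,F-GL)$. Hence $LU=0$ and $FU\subseteq U$, and the data $F,G,L,E_L$ induce data of the same kind on $\R^n/U$. Gains and certificates on this quotient pull back to $\R^n$ with the same values of $q$. By Observation~\ref{obs:cert}, excess costs and certified steps pull back as well. We may therefore assume that $E_L\succ0$ and $n=r$.

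If $F$ has a real eigenvalue, apply Lemma~\ref{lem:deflate} to an invariant line. This lowers the rank by at least one in one step. Otherwise $F$ has an invariant plane $V$, and we apply Lemma~\ref{lem:plane}. If the resulting excess cost is singular, the rank has dropped by at least one in one step. If it is nonsingular, Lemma~\ref{lem:deflate} applies to $V$, and the rank drops by at least two in at most two steps. In each case the induction hypothesis completes the proof.
\end{proof}

\begin{remark}
Projections associated with invariant subspaces are a classical tool for Riccati equations~\cite{Willems}. The shifted rank-one updates of Lemma~\ref{lem:rankone} are relatives of ADI iterations~\cite{RADI}. The use of a well-chosen real shift to prepare the removal of a complex pair is borrowed from the Bott--Duffin procedure of network synthesis~\cite{BD}.
\end{remark}

The first consequence concerns scalar objectives such as $\tr(\Sigma P_K)$, where $\Sigma\succeq0$.

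\begin{corollary}\label{cor:sublevel}
Let $J$ be a function on $\cK$ such that $P_{K'}\preceq P_K$ implies $J(K')\le J(K)$. Then any two points of a sublevel set of $J$ are joined by at most $2n$ segments inside that set.
\end{corollary}
\begin{proof}
Join both points to $K_*$ by Theorem~\ref{thm:main}.
\end{proof}

Stability of each gain on a path does not, in general, ensure stability when the gain varies in time. For this reason, interpolation results in gain scheduling usually restrict the rate of variation~\cite{SR}. For forward motion along our path, no restriction is needed.

\begin{corollary}\label{cor:schedule}
Let $K(s)$, $s\in[0,N]$, be the path of Theorem~\ref{thm:main} from $K(0)=K_0$ to $K_*$. For every nondecreasing function $s(t)$ of time with values in $[0,N]$, the time-varying gain $K(s(t))$ has total cost at most $x_0^\top P_{K_0}x_0$ from every initial state $x_0$.
\end{corollary}
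\begin{proof}
Concatenate the certificates of the steps, using the excess cost at each vertex, and add $P_*$. This gives a nonincreasing family $P(s)\succeq0$ with $P(0)=P_{K_0}$. By~\eqref{eq:square},
\[
|x|_Q^2+|K(s)x|_R^2\le-\cD_{P(s)}\big(x,(A-BK(s))x\big).
\]
While $s$ is constant, the cost incurred is thus at most the decrease of $x^\top P(s)x$. When $s$ jumps forward, this quantity does not increase. This proves the assertion for step functions, and hence in discrete time. In continuous time, $s(t)$ is a uniform limit of nondecreasing step functions, and the costs converge on each bounded time interval.
\end{proof}

\subsection{Structured Feedback Gains and the \texorpdfstring{$H_\infty$}{H-infinity} Cost}
No bound in terms of $n$ holds when the gain is restricted to a linear subspace, even if every gain in the subspace is stabilizing.

\begin{example}
In discrete time, take $n=4$, $A=e_4e_3^\top$, $B=R=I$ and $Q=\diag(1,1,1,\beta)$ with $\beta>0$. Consider the gains
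\[
K=-a\,(e_2e_1^\top+e_4e_2^\top)-b\,e_3e_1^\top,\qquad (a,b)\in\R^2.
\]
The closed loop is always nilpotent. The cost from the initial state $e_1$ is
\[
J=1+2a^2+2b^2+a^4+\beta(a^2+b)^2.
\]
It decreases along the parabola $b=-a^2$ from the value $6$ at $(1,-1)$ to its minimum at $(0,0)$. On the set $\{J\le6\}$ we have $|a^2+b|\le\sqrt{5/\beta}$. Comparing the values of $a^2+b$ at the endpoints and the midpoint of a segment in this set, we see that $a$ changes by at most $(320/\beta)^{1/4}$ along the segment. So at least $(\beta/320)^{1/4}$ segments are needed to join $(1,-1)$ to $(0,0)$ in $\{J\le6\}$.
\end{example}

Corollary~\ref{cor:sublevel} also has no analogue for $H_\infty$ state feedback, although that problem admits the same kind of convex parametrization as LQR.

\begin{example}
Let $\dot x_1=x_2+w$ and $\dot x_2=-x_1+u$, with $u=-k_1x_1-k_2x_2$. The gain is stabilizing if and only if $k_1>-1$ and $k_2>0$. The transfer function from $w$ to $u$ is
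\[
\frac{k_2-k_1s}{s^2+k_2s+1+k_1}.
\]
At $s=\ii\omega$, put $y=1-\omega^2$. The squared modulus of the denominator minus that of the numerator equals $y^2+y(k_1^2+2k_1-k_2^2)$. Hence the $H_\infty$ norm is at most $1$ exactly on the arc of the hyperbola $k_2^2=k_1^2+2k_1$ with $k_1,k_2>0$. This sublevel set is connected, but contains no nontrivial segment.
\end{example}

\section{Properties of Descent Paths from Near-Optimal Gains}
\label{sec:warm}
We now consider gains with $P_K\preceq(1+\eps)P_*$ and establish the following properties:
\begin{enumerate}
\item After at most $24n\sqrt\eps+8$ steps of policy iteration, one descent step reaches $K_*$.
\item For $\eps\le1$, no descent path is shorter by more than a constant factor in the worst case.
\item For large $\eps$, the bound of Theorem~\ref{thm:main} cannot be lowered below $\lfloor n/2\rfloor$.
\end{enumerate}

Let $X\succ0$ be the controllability Gramian of $(F,G)$. For $K\in\cK$, let $\theta_1,\dots,\theta_n\ge0$ be the eigenvalues of $X(P_K-P_*)$, and define
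\[
\Psi(K)=\sum_{i=1}^n\psi(\theta_i),\qquad\psi(\theta)=\arsinh\sqrt\theta .
\]
This quantity does not depend on the state coordinates. We call $A$ \emph{antistable} if all its eigenvalues lie outside the closed stability region.

\begin{observation}\label{obs:gramian}
We have $P_*\preceq X^{-1}$, with equality if $Q=0$ and $A$ is antistable. Consequently, $P_K\preceq(1+\eps)P_*$ implies $\Psi(K)\le n\arsinh\sqrt\eps\le n\sqrt\eps$.
\end{observation}
\begin{proof}
Integrate~\eqref{eq:square} along a square-integrable trajectory that is defined for negative times and ends at $x_0$. The input energy of $(F,G)$ then equals $x_0^\top P_*x_0$ plus the LQR cost of the trajectory. The least such energy is $x_0^\top X^{-1}x_0$, so $P_*\preceq X^{-1}$. If $Q=0$ and $A$ is antistable, the free motion of the plant is such a trajectory and has zero cost, which gives equality. Finally, $P_K-P_*\preceq\eps X^{-1}$ implies $\theta_i\le\eps$ for all $i$.
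\end{proof}

Let $\Gamma$ denote the imaginary axis in continuous time and the unit circle in discrete time. Integrals and derivatives along $\Gamma$ are taken with respect to arc length. We regard the axis as a closed curve through $\infty$. In the next two proofs, we choose state coordinates in which
\[
X=I,\qquad E=E_L=\diag(\theta_1,\dots,\theta_n).
\]
For $\zeta\in\Gamma$, put $\Phi=(\zeta I-F)^{-1}$ and $\rho_i=|e_i^\top\Phi G|$. By Parseval's identity, $\int_\Gamma\rho_i^2=2\pi$.

Policy iteration~\cite{Kleinman,Hewer} replaces $K$ by $K^+=R^{-1}B^\top P_K$ in continuous time, and by $K^+=(R+B^\top P_KB)^{-1}B^\top P_KA$ in discrete time. In the normal form, $u=-L^+x$ minimizes $q_E(x,u)$. Since $q_E$ is convex in $u$, the matrix $E$ certifies the whole segment from $L$ to $L^+$. Thus each iteration is a descent step.

\begin{lemma}\label{lem:pi}
For every $K\in\cK$,
\[
\Psi(K^+)\le\Psi(K)-\min\Big\{\frac1{24},\ \frac{\Psi(K)}8\Big\}.
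\]
\end{lemma}
\begin{proof}
Let $M=I$ in continuous time and $M=(I+G^\top EG)^{1/2}$ in discrete time. Completing the square, and using $q_E(x,-Lx)=0$, gives
\[
q_E(x,u)=|v|^2-|Cx|^2,\qquad v=M(u+L^+x),\quad C=M(L-L^+).
\]
For $\zeta\in\Gamma$, define
\[
\Phi_+=(\zeta I-F+GL^+)^{-1},\qquad c_i=C\Phi_+e_i,\qquad g=C\Phi_+GM^{-1},\qquad\gamma=\|g\|.
\]
The matrix $D=E-E_{L^+}$ is the observability Gramian of $(C,F-GL^+)$, so $2\pi D_{ii}=\int_\Gamma|c_i|^2$. If $\theta_i=0$, then $D_{ii}=0$ and $c_i$ vanishes identically. We omit such indices from the sums below.

The function $\psi$ is concave, with $\psi'(\theta)=1/(2\sqrt{\theta(1+\theta)})$. By Jensen's inequality, $\Psi(K^+)=\tr\psi(E-D)\le\sum_i\psi(\theta_i-D_{ii})$. Using concavity once more,
\begin{equation}\label{eq:decrement}
\Psi(K)-\Psi(K^+)\ge\frac1{4\pi}\int_\Gamma\mu,\qquad\text{where}\quad\mu=\sum_i\frac{|c_i|^2}{\sqrt{\theta_i(1+\theta_i)}}.
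\end{equation}

We next bound $|c_i|$ from below. Fix $\zeta\in\Gamma$ and $x_0\in\C^n$, and consider the complex pairs $(x,u)$ with $\zeta x=Fx+Gu+x_0$. They are parametrized by $u$, and also by $v$, through
\[
x=\Phi(x_0+Gu)=\Phi_+(x_0+GM^{-1}v).
\]
Evaluating $q_E(x,u)=|u|^2+\cD_E(x,\zeta x-x_0)$ in these two ways yields
\begin{equation}\label{eq:twoways}
|v|^2-|C\Phi_+x_0+gv|^2=|u|^2-2\re(\omega\,x_0^*E\Phi Gu)-2\re(x_0^*EZx_0).
\end{equation}
Here $(\omega,Z)=(1,\Phi)$ in continuous time, and $(\omega,Z)=(\zeta,\ \zeta\Phi-\frac12I)$ in discrete time. The Lyapunov equation for $X=I$ reads $F+F^\top=-GG^\top$ or $I-FF^\top=GG^\top$, respectively. In both cases it gives $Z+Z^*=\Phi GG^\top\Phi^*$, so that $2\re Z_{ii}=\rho_i^2$.

For $x_0=0$, equation~\eqref{eq:twoways} reads $|v|^2=|gv|^2+|u|^2$. Hence $\gamma\le1$ and $|u|\le|v|$. Since $\Phi_+GM^{-1}v=\Phi Gu$, it follows that
\begin{equation}\label{eq:row}
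|e_i^\top\Phi_+GM^{-1}|\le\rho_i .
\end{equation}
For $x_0=e_i$, the minimum over $u$ of the right side of~\eqref{eq:twoways} is $-\theta_i(1+\theta_i)\rho_i^2$. Thus, for some $v$,
\[
\theta_i(1+\theta_i)\rho_i^2=|c_i+gv|^2-|v|^2\le(|c_i|+\gamma|v|)^2-|v|^2 .
\]
For real $c$ and $s$, we have $c^2-(1-\gamma^2)\big((c+\gamma s)^2-s^2\big)=\big(\gamma c-(1-\gamma^2)s\big)^2\ge0$. Therefore
\begin{equation}\label{eq:key}
|c_i|^2\ge(1-\gamma^2)\,\theta_i(1+\theta_i)\,\rho_i^2 .
\end{equation}
By~\eqref{eq:row}, $\|g'\|=\|C\Phi_+^2GM^{-1}\|\le\sum_i|c_i|\rho_i$. The function $\gamma$ is locally Lipschitz with $|\gamma'|\le\|g'\|$. So~\eqref{eq:key} gives
\begin{equation}\label{eq:speed}
\sqrt{1-\gamma^2}\,|\gamma'|\le\mu\qquad\text{almost everywhere on }\Gamma.
\end{equation}

There are now three cases. First, suppose that $\gamma\le\sqrt3/2$ on all of $\Gamma$. By~\eqref{eq:key},
\[
\frac1{4\pi}\int_\Gamma\mu\ge\frac18\sum_i\sqrt{\theta_i(1+\theta_i)}\ge\frac{\Psi(K)}8 .
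\]
Second, suppose that $\gamma\ge1/2$ on all of $\Gamma$. Since $g(\infty)=0$, this can happen only in discrete time. There $G^\top G\preceq I$, so $(I+E)^{1/2}GM^{-1}$ is a contraction. Hence $\gamma^2\le\sum_i|c_i|^2/(1+\theta_i)\le\mu$, and $\frac1{4\pi}\int_\Gamma\mu\ge\frac18$.

In the remaining case, $\gamma$ crosses the interval $[1/2,\sqrt3/2]$ at least twice along the closed curve $\Gamma$. By~\eqref{eq:speed},
\[
\frac1{4\pi}\int_\Gamma\mu\ge\frac1{2\pi}\int_{1/2}^{\sqrt3/2}\sqrt{1-s^2}\,ds=\frac1{24}.
\]
In each case the lemma follows from~\eqref{eq:decrement}.
\end{proof}

\begin{lemma}\label{lem:last}
If $\Psi(K)\le1/8$, then the segment from $K$ to $K_*$ is a descent step.
\end{lemma}
\begin{proof}
Put $\Phi_L=(\zeta I-F+GL)^{-1}$, $h=L\Phi_LG$ and $\|h\|_\infty=\sup_\Gamma\|h\|$. Then $\Phi_LG=\Phi G(I-h)$ and $\int_\Gamma|L\Phi_Le_i|^2=2\pi\theta_i$.

Any two values of $h$ on the closed curve $\Gamma$ differ by at most $\frac12\int_\Gamma\|h'\|$. Zero is the value of $h$ at $\infty$ in continuous time, and is its mean value in discrete time. By the Cauchy--Schwarz inequality,
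\[
\|h\|_\infty\le\frac12\int_\Gamma\sum_i|L\Phi_Le_i|\,|e_i^\top\Phi_LG|\le\pi(1+\|h\|_\infty)\sum_i\sqrt{\theta_i}.
\]
Since $\pi\sum_i\sqrt{\theta_i}\le\pi\sinh\Psi(K)<1/2$, we obtain $\|h\|_\infty<1$.

By the small-gain theorem, $F-tGL=(F-GL)+(1-t)GL$ is stable for $t\in[0,1]$. Moreover,
\[
tL(\zeta I-F+tGL)^{-1}=t\,\big(I-(1-t)h\big)^{-1}L\Phi_L,
\]
and the factor $t(I-(1-t)h)^{-1}$ has norm at most one on $\Gamma$. Parseval's identity now gives $E_{tL}\preceq E_L$.
\end{proof}

\begin{theorem}\label{thm:pi}
From any $K\in\cK$, at most $24\Psi(K)+8$ steps of policy iteration produce a gain whose segment to $K_*$ is a descent step. In particular, if $P_K\preceq(1+\eps)P_*$, then $d(K)\le24n\sqrt\eps+9$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:pi}, at most $24\Psi(K)$ iterations start from a gain with $\Psi>1/3$. Eight further iterations give $\Psi\le\frac13(7/8)^8<1/8$. Now apply Lemma~\ref{lem:last} and Observation~\ref{obs:gramian}.
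\end{proof}

\begin{remark}
The choice of $\Psi$ was suggested by bounded-real balancing~\cite{OJ}. The estimate of $\|h\|_\infty$ in Lemma~\ref{lem:last} is a version of the classical bound by the sum of the Hankel singular values~\cite{Glover}. Unlike the path of Theorem~\ref{thm:main}, policy iteration cannot approach $K_*$ in a number of steps that depends on $n$ alone: for $\dot x=u$ and $Q=R=1$, it reads $K^+=(K+K^{-1})/2$.
\end{remark}

\subsection{Lower Bounds for All Polygonal Paths}
For a single input, the phase of the characteristic polynomial at a point of $\Gamma$ changes by less than $\pi$ along a stabilizing segment. This is the bounded phase property of robust control~\cite{BCK}. We construct near-optimal gains whose phase is far from that of $K_*$.

\begin{theorem}\label{thm:lower}
Let $n\ge2$, $1\le m\le n$, $\eps>0$ and $\Lambda\ge1$, and define $\eta_\eps>0$ by $(1+2\eta_\eps^2)^2=1+\eps$. In either time domain, there are a controllable pair $(A,B)$ with $\rank B=m$, weights $Q,R\succ0$, and a gain $K_0\in\cK$ with $P_{K_0}\preceq(1+\eps)P_*$, such that every polygonal path from $K_0$ to $K_*$ in the set
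\begin{equation}\label{eq:overshoot}
\{K\in\cK:\ \tr P_K\le\Lambda\tr P_{K_0}\}
\end{equation}
has at least $\frac2\pi\lfloor n/2\rfloor\arctan\eta_\eps$ segments. If $m=1$, this holds for every polygonal path from $K_0$ to $K_*$ in $\cK$.
\end{theorem}
\begin{proof}
Put $k=\lfloor n/2\rfloor$, and let $N$ be the largest integer strictly below the asserted bound. Choose $0<\eta<\eta_\eps$ with $2k\arctan\eta>N\pi$. We must exclude paths with at most $N$ segments.

\smallskip
\emph{Step 1: two polynomials.} Let $\sigma$ be the inward unit normal to the stability region at the point $\ii\in\Gamma$. Thus $\sigma=-1$ in continuous time and $\sigma=-\ii$ in discrete time. For small $\delta>0$, let $p_*$ and $p_0$ be the real monic polynomials with roots
\[
\ii+\sigma\delta^j(1+\ii\eta)\qquad\text{and}\qquad\ii+\sigma\delta^j(1-\ii\eta),\qquad j=1,\dots,k,
\]
respectively, together with their conjugates. If $n$ is odd, give both polynomials the additional root $-1/2$. Both are stable and have degree $n$.

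We estimate $f=p_*/p_0$ on $\Gamma$ as $\delta\to0$. By symmetry it suffices to consider the upper half of $\Gamma$, where the factors from the conjugate roots tend uniformly to $1$. The other factors are
\[
\frac{w_j-1-\ii\eta}{w_j-1+\ii\eta},\qquad w_j=\frac{\zeta-\ii}{\sigma\delta^j},\qquad|\re w_j|\le\delta|w_j|^2 .
\]
For imaginary $w_j$, the modulus of such a factor lies in $[e^{-a},e^{a}]$, where $a=\arsinh\eta$. The modulus tends to $1$ as $w_j\to0$ and as $w_j\to\infty$. Together with the bound on $\re w_j$, this shows that each factor has modulus in $[e^{-a-o(1)},e^{a+o(1)}]$. For each $\zeta$, at most one index satisfies $\delta^{1/2}<|w_j|<\delta^{-1/2}$, and all other factors have modulus $1+o(1)$. Therefore
\begin{equation}\label{eq:modulus}
e^{-b}\le|f|\le e^{b}\quad\text{on }\Gamma,\qquad b=a+o(1).
\end{equation}

For a stable monic polynomial $p$ with roots $\lambda_1,\dots,\lambda_n$, put
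\[
\varphi(p)=\sum_{l=1}^n\Arg\frac{\lambda_l-\ii}{\sigma}.
\]
Each quotient has positive real part, so $\varphi$ is continuous. Up to an additive constant, it is an argument of $p(\ii)$. Along a segment of stable monic polynomials, $p(\ii)$ moves on a segment that avoids zero, so $\varphi$ changes by less than $\pi$. On the other hand, $\varphi(p_*)-\varphi(p_0)=2k\arctan\eta+o(1)$. Since $\cosh2a=1+2\eta^2$, we can fix $\delta$ so that
\begin{equation}\label{eq:choice}
\varphi(p_*)-\varphi(p_0)>N\pi,\qquad\cosh^22b<1+\eps .
\end{equation}

\smallskip
\emph{Step 2: a single-input problem with $Q=0$.} Take a controllable single-input pair $(A,B_1)$ whose poles are the reflections in $\Gamma$ of the roots of $p_*$. Let $Q=0$ and $R=1$. For an antistable plant with $Q=0$, the stabilizing Riccati solution exists, and its gain reflects the poles in $\Gamma$~\cite{KS}. So $F$ has characteristic polynomial $p_*$. By Observation~\ref{obs:gramian}, $P_*=X^{-1}$. Let $K_0$ be the gain that assigns $p_0$, and let $L$ be its normal form.

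Fix $x_0\ne0$, and consider the following input $u$ of $(F,G)$ on the whole time axis. For negative times, $u$ is the input $u_-$ of least energy that reaches $x_0$ at time $0$. From time $0$ on, $u=-Lx$. Then
\[
\|u_-\|_2^2=x_0^\top P_*x_0,\qquad\|u\|_2^2=x_0^\top P_{K_0}x_0 .
\]
The signal $v=u+Lx$ is supported on negative times, and the Fourier transforms satisfy $\hat u=f\hat v$. Define $z$ by $\hat z=\hat v/\bar f$. Multiplication by $1/\bar f$ is the adjoint of a bounded causal operator, so $z$ is also supported on negative times. Moreover, $\hat u=|f|^2\hat z$.

By~\eqref{eq:modulus}, $|f|^4+1\le2\cosh(2b)|f|^2$ on $\Gamma$. Hence
\[
2\|u\|_2\|z\|_2\le\|u\|_2^2+\|z\|_2^2\le2\cosh(2b)\,\langle u,z\rangle\le2\cosh(2b)\,\|u_-\|_2\|z\|_2 .
\]
It follows that $P_{K_0}\preceq\cosh^2(2b)P_*\prec(1+\eps)P_*$.

\smallskip
\emph{Step 3: a positive definite $Q$.} By the implicit function theorem, the stabilizing Riccati solution and its gain depend continuously on the data. We may thus replace $Q=0$ by a small $Q\succ0$, keeping both $P_{K_0}\prec(1+\eps)P_*$ and the first inequality of~\eqref{eq:choice}, with $p_*$ now denoting the new optimal closed-loop polynomial. For a single input, the characteristic polynomial is affine in $K$. So no path in $\cK$ with at most $N$ segments joins $K_0$ to $K_*$. This proves the theorem for $m=1$.

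\smallskip
\emph{Step 4: more inputs.} Keep $A$ and $Q$ fixed. Choose $B_2$ so that $[B_1\ B_2]\in\R^{n\times m}$ has rank $m$. Let $B=[B_1\ \ tB_2]$ and $R=I$, and pad $K_0$ with zero rows. As $t\to0$, the matrix $P_*$ tends to that of Step~3, and $K_*$ tends to the padded optimal gain of Step~3. In particular, $P_{K_0}\prec(1+\eps)P_*$ for small $t$.

Suppose that for a sequence of positive $t\to0$, the set~\eqref{eq:overshoot} contains a path from $K_0$ to $K_*$ with at most $N$ segments. On these paths $P_K$ is uniformly bounded. So is $K$, since the Lyapunov equation for $P_K$ gives $\|K\|^2\le2\|P_K\|(\|A\|+\|B\|\|K\|)$ in continuous time and $\|K\|^2\le\|P_K\|$ in discrete time. Pass to a subsequence along which the vertices converge.

Every point of the limiting path satisfies the Lyapunov equation for $t=0$ with some $P\succeq0$. Since $Q\succ0$, every such point is stabilizing. The first rows of these gains form a path that was excluded in Step~3. Hence every sufficiently small $t>0$ has the required property.
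\end{proof}

\begin{corollary}\label{cor:theta}
Let $1\le m\le n$ and $\eps>0$. In either time domain, let $d(n,m,\eps)$ be the maximum of $d(K)$ over all problems with $n$ states and $m$ independent inputs, and over all $K\in\cK$ with $P_K\preceq(1+\eps)P_*$. Then
\[
\max\Big\{1,\ \tfrac14\lfloor n/2\rfloor\min\{1,\sqrt\eps\}\Big\}\le d(n,m,\eps)\le\min\{n,\ 24n\sqrt\eps+9\}.
\]
Thus $d(n,m,\eps)=\Theta(1+n\min\{1,\sqrt\eps\})$, with absolute constants. Moreover, $d(n,m,\eps)\ge\lfloor n/2\rfloor$ when $\eps$ is sufficiently large in terms of $n$.
\end{corollary}
\begin{proof}
The upper bounds are Theorems~\ref{thm:main} and~\ref{thm:pi}, and the lower bound $1$ is clear. A descent path stays in the set~\eqref{eq:overshoot}, so Theorem~\ref{thm:lower} applies to it. For $\eps\le1$ we have $\eta_\eps^2\ge(\sqrt2-1)\eps/2$, and hence $\eta_\eps\ge0.45\sqrt\eps$. By concavity,
\[
\tfrac2\pi\arctan\eta_\eps\ge\tfrac2\pi\arctan(0.45)\sqrt\eps\ge\tfrac14\sqrt\eps .
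\]
Finally, $\frac2\pi\arctan\eta_\eps$ increases to $1$ as $\eps\to\infty$, and $d(n,m,\eps)$ is an integer.
\end{proof}

\begin{remark}
The lower bound is not caused by asking for the exact optimum. Let $\eps\le1$, and suppose that a path in the set~\eqref{eq:overshoot} leads from $K_0$ to a gain with $P_K\preceq(1+\eps')P_*$. Theorem~\ref{thm:pi} extends this path to $K_*$ inside the same set. So the path has at least $\frac14\lfloor n/2\rfloor\sqrt\eps-24n\sqrt{\eps'}-9$ segments. In particular, no method that moves by descent steps has a convergence rate depending only on the initial relative gap.
\end{remark}

\begin{remark}
For $m=n$, a change of input coordinates makes $B=I$ in Theorem~\ref{thm:lower}. Any two stabilizing gains are then joined by at most three stabilizing segments~\cite{BMM}, and yet $\lfloor n/2\rfloor$ descent steps can be necessary.
\end{remark}

\section{Conclusion}
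\label{sec:conclusion}
We have shown that for unstructured state feedback, in continuous and in discrete time, the LQR optimum is never more than $n$ descent steps away from a stabilizing gain. From a gain that is within a factor $1+\eps$ of optimal for every initial state, the worst-case number of steps is $\Theta(1+n\min\{1,\sqrt\eps\})$. For $\eps\le1$, policy iteration with one final segment attains this order.

Two questions remain open. The largest possible value of $d(K)$ lies between $\lfloor n/2\rfloor$ and $n$, and we have not determined it. We also do not know whether a descent path whose number of segments is polynomial in $n$, independently of the initial gain, can be found from policy evaluations alone.

\end{document}
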